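# Nonlinear Maximum-Entropy Dynamic Games: Matching Upper and Lower Bounds for the Forward Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of computing the Entropic Cost Equilibrium (ECE) of stable, analytic, weakly coupled nonlinear games. At low temperature $\gamma$, the ECE is unique and close to a linear-Gaussian feedback policy. We compute such a policy in dimension $n$ and horizon $T$ with
$$T\exp\Big(O\big(\sqrt{\log n\,\log(1/\gamma)}\big)\Big)$$
derivative queries and arithmetic operations. For $C\log n\le\log(1/\gamma)\le n$, we prove that every randomized algorithm needs $\exp(\Omega(\sqrt{\log n\,\log(1/\gamma)}))$ queries, even with two agents and linear dynamics. The same law, with an accuracy $\varepsilon$ in place of $\gamma$, governs feedback Nash equilibria of deterministic games. There the upper bound extends to arbitrary coupling, near any stable and well-conditioned analytic equilibrium. By comparison, iterative linear-quadratic approximation can return a policy whose total variation distance from the ECE tends to one.

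## I. Introduction

In this article, we ask how much computation is needed to predict the behavior of noisy agents who react to one another through nonlinear dynamics and costs. Mehr, Wang and Schwager [1] model such agents by the Entropic Cost Equilibrium. They solve the linear-quadratic (LQ) case exactly, and treat nonlinear games by repeated LQ approximation around a nominal trajectory. Every step of their cost-learning method relies on this forward solver.

For one agent, derivatives of order two along the optimal trajectory determine the local feedback law. Games behave differently. An agent's action depends on the slope of the others' next policies, that slope depends on the curvature of later policies, and so on. Laine et al. [2] observed that derivatives of order $T$ enter the first action of a $T$-stage game. They discarded the higher derivatives, called the result a quasi-Nash equilibrium, and suggested that it is "the closest computationally tractable approximation possible."

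We show that, for stable and well-conditioned analytic games without constraints, the true equilibrium is tractable. Accuracy $\varepsilon$ costs $T\exp(C\sqrt{\log n\log(1/\varepsilon)})$. For every $\alpha>0$, this is at most $Tn^{C^2/(4\alpha)}\varepsilon^{-\alpha}$. We also show that the exponent is optimal up to a constant factor. In particular, no solver can use a number of queries polynomial in $n$, $T$ and $\log(1/\varepsilon)$, although this is easy with a single agent.

Our contributions are the following:

- We prove that the low-temperature ECE of a weakly coupled analytic game exists, is unique, and is nearly linear-Gaussian (Theorem 1).
- We give an algorithm for the ECE and for its feedback Nash limit, with the cost stated above (Theorem 2).
- At zero temperature, we extend the algorithm to local equilibria with arbitrary coupling (Theorem 3).
- We prove a matching lower bound for all randomized algorithms (Theorem 4).

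Section II reviews earlier work, and Section III sets up the problem. Section IV describes the equilibrium, Section V computes it, and Section VI proves the lower bound. Section VII concludes.

## II. Related Work

### A. Solvers for Nonlinear Dynamic Games

Differential dynamic programming [3] and the coupled Riccati equations [4] were combined in iLQGames [5]. Entropy-regularized and KL-regularized versions appear in [1], [6], [7]. These works solve each LQ subproblem, but do not bound the distance to the equilibrium of the nonlinear game.

The closest work is [2]. It derives exact optimality conditions with nested policy derivatives and then drops those of higher order. Our stage equations are a form of these conditions. Li et al. [8] take the same approach to Stackelberg games and prove convergence to an approximate equilibrium, with an error that depends on the neglected terms. In economics, Klein, Krusell and Ríos-Rull [9] compute time-consistent steady states by truncating a similar hierarchy at increasing orders. To our knowledge, no earlier method reaches arbitrary accuracy for these nonlinear games at a cost polynomial in dimension and horizon, and no matching lower bound was known.

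### B. Techniques

Our algorithm adapts two-grid iteration for integral equations [10] and defect correction [11]. It uses the fact that composition with a holomorphic contraction damps high Taylor coefficients, as in [12]. Continuing Gibbs averages by a complex Langevin equation goes back to Parisi [13]. The lower bound combines a rank argument in the spirit of [14] with Gaussian conditioning from information-based complexity [15].

## III. Preliminaries

There are $N$ agents. The state $s$ and the joint action $a=(a^1,\dots,a^N)$ each have dimension at most $n$, where $n\ge2$. From a given $s_1$,
$$s_{t+1}=f_t(s_t,a_t)+\sqrt\gamma\,\Gamma_tw_t,\qquad t=1,\dots,T,$$
where the $w_t$ are independent standard Gaussian vectors and $\|\Gamma_t\|\le1$. Agent $i$ has stage cost $c^i_t(s,a)$. Policies have finite second moments, and $\mathcal H$ denotes entropy.

**Definition 1.** Fix $\chi\in\{0,1\}$. Policies $\pi^i_t(\cdot|s)$ form an *ECE at temperature* $\gamma>0$ if, with $V^i_{T+1}=0$,
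$$\begin{aligned}
Q^i_t(s,a)&=c^i_t(s,a)+\mathbb E\,V^i_{t+1}\big(f_t(s,a)+\sqrt\gamma\,\Gamma_tw_t\big),\\
\bar Q^i_t(s,a^i)&=\mathbb E_{a^{-i}\sim\pi^{-i}_t(\cdot|s)}\,Q^i_t(s,a),\\
\pi^i_t(a^i|s)&\propto\exp\big(-\bar Q^i_t(s,a^i)/\gamma\big),\\
V^i_t(s)&=\mathbb E_{a\sim\pi_t(\cdot|s)}\,Q^i_t(s,a)-\chi\gamma\,\mathcal H(\pi^i_t(\cdot|s)).
\end{aligned}$$
For $\gamma=0$, the entropy term is omitted and $\pi^i_t(\cdot|s)$ is supported on the minimizers of $\bar Q^i_t(s,\cdot)$. This is a feedback Nash equilibrium.

The choice $\chi=0$ is Definition 2 of [1], and $\chi=1$ is the maximum-entropy game in Theorem 1 of [1]. The two recursions differ by future entropies, which can depend on the state in a nonlinear game. Our results hold for both. Rescaling states and actions by $\gamma^{-1/2}$ and costs by $\gamma^{-1}$ gives the unit temperature used in [1]. Small $\gamma$ therefore means that the noise is small on the scale of the nonlinearity.

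We write $|\cdot|$ for the Euclidean norm, $x\cdot y=\sum x_jy_j$, and $S_r=\{z:|\operatorname{Im}z|<r\}$ for a complex strip. The matrix $E_j$ projects onto agent $j$'s action block. Subscripts $s$, $a$ and $a^i$ on a vector select its blocks.

**Definition 2.** For $0<\rho<1$ and $\delta>0$, the class $\mathcal G(\rho,\delta)$ consists of games with
$$c^i_t(s,a)=\tfrac12\,a\cdot R^ia+v^i_t(s,a).$$
Here $R^i=\operatorname{diag}(R^{i1},\dots,R^{iN})$ is real symmetric, $R^{ii}=I$ and $\|R^i\|\le1$. The functions $f_t,v^i_t$ are real at real points and holomorphic on $S_1\times S_1$, where
$$\|D_sf_t\|\le\rho,\qquad\|D_af_t\|\le1,\qquad|\nabla v^i_t|\le\delta .$$

*Remark 1.* Suppose each agent steers its own stabilizable linear system, with positive definite tracking and effort costs, and the agents interact through Gaussian proximity penalties. Subtract each agent's own LQR value and complete the square. The new action is a rescaled deviation from the LQR action, and the dynamics contract in the norms given by the Riccati matrices. After rescaling, such a game lies in $\mathcal G(\rho,\delta)$ for every horizon if the proximity weights are small enough.

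A *query of order* $\nu$ returns all derivatives of order at most $\nu$ of $f_t$ and the $c^i_t$, at a chosen time and real point. The remaining data are given explicitly. Algorithms use exact real arithmetic.

Unless stated otherwise, constants $C$ depend only on $N$ and $\rho$. They never depend on $n$, $T$, $\gamma$ or $\varepsilon$. We use Cauchy's estimates along complex lines, which are independent of dimension, and two standard facts.

- **(F1)** If $\Phi$ is smooth and strongly convex with Lipschitz gradient, then the only invariant law of $dx=-\nabla\Phi\,d\tau+\sqrt{2\gamma}\,dB$ has density proportional to $e^{-\Phi/\gamma}$ [16].
- **(F2)** If $\hat\pi=\mathcal N(m,\Sigma)$, then $\mathrm{KL}(\pi\|\hat\pi)\le\frac12\|\Sigma\|\,\mathbb E_\pi|\nabla\log(\pi/\hat\pi)|^2$ [17].

## IV. Entropic Cost Equilibrium at Low Temperature

We mark zero-temperature objects by $\circ$. Thus $a^\circ_t(s)$ is the feedback Nash policy and $s^\circ_t$ is its trajectory.

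**Theorem 1.** *There is $\delta_0=\delta_0(N,\rho)>0$ such that, for $\delta\le\delta_0$ and $0\le\gamma\le\delta_0/n$, every game in $\mathcal G(\rho,\delta)$ has a unique ECE. It is deterministic when $\gamma=0$. For real $s$ and $A\sim\pi_t(\cdot|s)$,*
$$|\mathbb EA-a^\circ_t(s)|\le C\gamma n,\qquad\mathbb E|A-a^\circ_t(s)|^4\le C(\gamma n)^2.\tag{1}$$
*Now let $\gamma>0$. Suppose $\hat s_t,\hat a_t,\hat K_t$ and symmetric matrices $\hat H^i_t$ are within $\gamma$ of*
$$s^\circ_t,\qquad a^\circ_t(s^\circ_t),\qquad Da^\circ_t(s^\circ_t),\qquad\nabla^2_{a^i}Q^{i\circ}_t(s^\circ_t,a^\circ_t(s^\circ_t)),\tag{2}$$
*respectively. Define*
$$\hat\pi^i_t(\cdot|s)=\mathcal N\big(\hat a^i_t+\hat K^i_t(s-\hat s_t),\ \gamma(\hat H^i_t)^{-1}\big).$$
*Then the trajectory laws satisfy*
$$\mathrm{KL}(\mathbb P_\pi\|\mathbb P_{\hat\pi})\le CTn^2\gamma.\tag{3}$$

*Proof.* Put $\beta=(1-\rho)/8$, $\theta=\rho+4\beta<1$ and $\Lambda=2\delta/(1-\rho)$. We show by backward induction that $V^i_t$ is holomorphic on $S_\theta$, with $|\nabla V^i_t|\le\Lambda$ there.

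Assume this at time $t+1$. Since $|\operatorname{Im}f_t(s,a)|\le\rho|\operatorname{Im}s|+|\operatorname{Im}a|$, the vector
$$g^i=\nabla\big(Q^i_t-\tfrac12a\cdot R^ia\big)=\nabla v^i_t+Df_t^{\mathsf T}\,\mathbb E\,\nabla V^i_{t+1}(f_t+\sqrt\gamma\,\Gamma_tw_t)$$
is holomorphic on $S_1\times S_{4\beta}$. It satisfies $|g^i|\le C\delta$ and $|g^i_s|\le\delta+\rho\Lambda$. On $S_1\times S_{3\beta}$, its first two derivatives in $a$ are bounded by $C\delta$. Write $u=(g^i_{a^i})_i$.

*Step 1: the stage equilibrium.* Let $Z^i(\tau)$, $\tau\in\mathbb R$, be independent stationary solutions of $dZ^i=-Z^id\tau+\sqrt2\,dB^i$. Let $\mathbb E_{-i}$ average over all these processes except $Z^i$. For $s\in S_1$, consider
$$b^i(\tau)=-\int_{-\infty}^\tau e^{\tau'-\tau}\,\mathbb E_{-i}\,u^i\big(s,\sqrt\gamma Z(\tau')+b(\tau')\big)\,d\tau'.\tag{4}$$
We seek $|b|\le\beta$, with each $b^i$ adapted to $Z^i$ and jointly stationary with it. The right side is bounded by $C\delta$ and is $C\delta$-Lipschitz in the supremum norm. Hence there is a unique solution, and $|b|\le C\delta$. The Picard iterates converge uniformly, so the solution is holomorphic in $s$ for each noise path.

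Write $A(s)=\sqrt\gamma Z+b(s)$ for the value at $\tau=0$. For real $s$, its blocks are independent. Use their laws to define $\bar Q^i_t$, whose Hessian in $a^i$ is $I+O(\delta)$. By (4), the process $\sqrt\gamma Z^i+b^i$ is a stationary Langevin diffusion for $\bar Q^i_t$. By (F1), these laws form a stage equilibrium.

Conversely, take any stage equilibrium $\pi$. In (4), draw the other agents' actions from $\pi^{-i}$. The same contraction gives a stationary solution, and its laws are $\pi^i$ by (F1). It therefore solves (4) itself, which proves uniqueness. When $\gamma=0$, strong convexity makes best responses unique, and the equilibrium is the unique solution of $a=-u(s,a)$.

*Step 2: the value gradient.* For real $s$, with $\Theta^i=I-\chi E_i$,
$$\nabla V^i_t(s)=\mathbb E\big[g^i_s(s,A)+(D_sb)^{\mathsf T}Y^i\big],\qquad Y^i=\Theta^i\big(R^iA+g^i_a(s,A)\big).\tag{5}$$
For $\chi=0$, this follows by differentiating $\mathbb EQ^i_t(s,A(s))$. For $\chi=1$, differentiate
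$$V^i_t=-\gamma\log\int e^{-\bar Q^i_t/\gamma}da^i,\qquad\bar Q^i_t=\mathbb EQ^i_t(s,a^i,A^{-i}(s)).$$
At $\gamma=0$, both formulas hold because the $i$th block of $R^iA+g^i_a$ vanishes.

The right side of (5) is holomorphic on $S_1$. Its Jacobian is symmetric by the identity theorem, so it is the gradient of a holomorphic extension of $V^i_t$. On $S_\theta$, Cauchy's estimate gives $\|D_sb\|\le C\delta$. Therefore
$$|\nabla V^i_t|\le\delta+\rho\Lambda+C\delta(\delta+\sqrt{\gamma n})\le\Lambda$$
for small $\delta_0$. This closes the induction.

*Step 3: comparison with zero temperature.* Let $\Delta_t=\max_i\sup_{S_\theta}|\nabla V^i_t-\nabla V^{i\circ}_t|$ and $\Delta=\Delta_{t+1}\le2\Lambda$. The process noise has mean zero, so Taylor's formula gives, on $S_1\times S_{3\beta}$,
$$|g^i-g^{i\circ}|\le C(\Delta+\gamma n),\qquad|g^i_s-g^{i\circ}_s|\le\rho\Delta+C\gamma n.\tag{6}$$

Put $d=A-a^\circ_t(s)$. Subtracting $a^\circ_t=-u^\circ(s,a^\circ_t)$ from (4) yields
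$$\|d\|_{L^4}\le C(\sqrt{\gamma n}+\Delta)+C\delta\|d\|_{L^4}.$$
Also $\mathbb EA=-\mathbb Eu(s,A)$. Expanding $u^\circ$ at $a^\circ_t$ gives
$$|\mathbb Ed|\le C(\Delta+\gamma n)+C\delta\big(|\mathbb Ed|+\mathbb E|d|^2\big).$$
Consequently, on $S_1$,
$$\|d\|_{L^4}^2\le C(\gamma n+\Delta^2),\qquad|\mathbb Ed|\le C(\gamma n+\Delta).\tag{7}$$

By (6) and Taylor's formula, the same two bounds hold for $Y^i-Y^{i\circ}$. By Cauchy's integral formula, they also hold on $S_\theta$ for $(D_sd)h$, for each unit vector $h$.

Now subtract (5) at the two temperatures. The first terms differ by at most $(\rho+C\delta)\Delta+C\gamma n$. In direction $h$, the second terms differ by
$$(Da^\circ_th)\cdot\mathbb E(Y^i-Y^{i\circ})+\mathbb E[(D_sd)h]\cdot Y^{i\circ}+\mathbb E\big[(D_sd)h\cdot(Y^i-Y^{i\circ})\big].$$
Since $\|Da^\circ_t\|$, $|Y^{i\circ}|$ and $\Delta$ are at most $C\delta$, this is bounded by $C\delta\Delta+C\gamma n$. Hence
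$$\Delta_t\le(\rho+C\delta)\Delta_{t+1}+C\gamma n.$$
Thus $\Delta_t\le C\gamma n$ for all $t$, and (7) gives (1).

*Step 4: the Gaussian approximation.* The map $s\mapsto f_t(s,a^\circ_t(s))$ is $(\rho+C\delta)$-Lipschitz on real states. By (1) and Minkowski's inequality, $x_t=s_t-s^\circ_t$ satisfies $\mathbb E|x_t|^4\le C(\gamma n)^2$ under the ECE.

Fix a real state $s=s^\circ_t+x$ and write $d^i=a^i-a^{i\circ}_t(s)$. Taylor's formula, (1) and (6) give
$$\nabla_{a^i}\bar Q^i_t(s,a^i)=\nabla^2_{a^i}Q^{i\circ}_t(s,a^\circ_t(s))\,d^i+O(|d^i|^2+\gamma n).$$
This Hessian is $\hat H^i_t+O(|x|+\gamma)$, and the mean of $\hat\pi^i_t$ is $a^{i\circ}_t(s)+O(|x|^2+\gamma)$. Therefore
$$\gamma\,\big|\nabla_{a^i}\log(\pi^i_t/\hat\pi^i_t)\big|\le C(|d^i|^2+|x|^2+\gamma n).$$
By (F2), the expected divergence for each agent and stage is at most $C\gamma n^2$. The chain rule gives (3). ∎

Theorem 1 justifies the form of the policies used in [1]. It also shows that they must be centered on the true feedback Nash trajectory, since their width is only of order $\sqrt\gamma$.

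## V. Solving for ECE Policies

By Theorem 1, it suffices to solve the deterministic game accurately. Storing Taylor coefficients up to degree $k$ costs $n^{O(k)}$. We represent the remaining part of the solution by a recursive program. Each level of recursion multiplies the program's cost by a constant and reduces its error by $e^{-\Omega(k)}$. With $l$ levels, we pay $e^{O(k\log n+l)}$ per stage for an error $e^{-\Omega(kl)}$. Balancing $k\log n$ against $l$ gives our bound.

### A. Stage Equations

Let $G=(G^1,\dots,G^N)$ be a holomorphic approximation of $G^\circ_{t+1}=(\nabla V^{i\circ}_{t+1})_i$. The stage unknown $z=(a,\mu^1,\dots,\mu^N,p^1,\dots,p^N)$ consists of the joint action, multipliers of the same dimension, and the new value gradients. The tuples $G$ and $z$ carry the maximum of the norms of their components. Define
$$q^i=\nabla c^i_t+Df_t^{\mathsf T}G^i(f_t),\qquad\ell^i=q^i+\sum_j(D_aq^j)E_j\mu^i,$$
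$$\mathcal F_t(s,z;G)=\big((q^i_{a^i})_i,\ (\ell^i_a)_i,\ (p^i-\ell^i_s)_i\big).$$

Suppose $G$ is a gradient field, so that $q^i=\nabla Q^i$, and let $z(s)$ be a holomorphic solution of $\mathcal F_t=0$. Then
$$p^i(s)=\nabla_s\big[Q^i(s,a(s))\big].\tag{8}$$
To see this, put $\tilde h=(h,Da\,h)$. Differentiating $q^j_{a^j}(s,a(s))=0$ and using symmetry of the Hessian gives $((D_aq^j)E_j\mu^i)\cdot\tilde h=0$. Hence $q^i\cdot\tilde h=\ell^i\cdot\tilde h=p^i\cdot h$.

We solve the stage equations by iterating
$$\Psi_t(s,z;G)=z-M_t^{-1}\mathcal F_t(s,z;G),$$
where $M_t$ is a known real matrix. Let $\Psi^h_t$ denote this map with each $(D_aq^j)E_j\mu^i$ replaced by
$$h^{-1}\big(q^j(s,a+hE_j\mu^i)-q^j(s,a)\big).$$
It needs only $N^2+1$ evaluations of $G$ and first-order queries, whatever the dimension.

### B. A Two-Level Algorithm

The algorithm uses complex balls $B_t=B(\bar s_t,R)$ with known real centers, and known real affine initial guesses $\bar z_t(s)$ with action component $\bar a_t(s)$. The analysis uses balls $\Omega_t\subset B(\bar s_t,\theta R)$, where $\theta<1$. Write $\|\cdot\|_+$ for the supremum on $B_t$ and $\|\cdot\|$ for the supremum on $\Omega_t$. Call $G$ *admissible* if $\|G-G^\circ_{t+1}\|\le\eta$.

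We assume the following for some $\zeta,\eta,C_0>0$.

- **(A1)** On $\{s\in B_t,\ |a-\bar a_t(s)|<3\zeta\}$, the data are holomorphic and $f_t$ takes values in $\Omega_{t+1}$. The quantities $Df_t$, $\nabla c^i_t$, $\bar z_t$, $M_t^{-1}$ and $G^\circ_{t+1}$ are bounded by $C_0$ on their respective domains.
- **(A2)** For admissible $G$ and $s\in B_t$, the map $\Psi_t(s,\cdot\,;G)$ is $\frac12$-Lipschitz on $|z-\bar z_t(s)|\le\zeta$. It maps this ball into the concentric ball of radius $\zeta/2$. Denote the $p$-component of its fixed point by $\mathcal B_t(G)$. For $G=G^\circ_{t+1}$, the fixed point $z^\circ_t$ has components $a^\circ_t$ and $G^\circ_t$.
- **(A3)** Suppose gradient fields $G_\tau$, with $G_{T+1}=0$, satisfy $\|G_\tau-\mathcal B_\tau(G_{\tau+1})\|\le e\le\eta/C_0$ for $t\le\tau\le T$. Then $\|G_t-G^\circ_t\|\le C_0e$.

Let $\operatorname{Solve}_t(s;G,e)$ perform $\lceil\log_2(1/h)\rceil$ iterations of $z\leftarrow\Psi^h_t(s,z;G)+e$, starting from $\bar z_t(s)$. Let $\mathcal I$ be polynomial interpolation of degree $k$ on a fine real grid at $\bar s_t$, specified in Appendix A. Finally, define a projection onto gradient fields, applied to each agent's field, by
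$$\mathcal PG(s)=\nabla\int_0^1(s-\bar s_t)\cdot G\big(\bar s_t+\tau(s-\bar s_t)\big)\,d\tau .$$

**Algorithm 1: Two-level backward recursion.** For levels $l=0,1,\dots,l_*$:

1. Set $G^l_{T+1}=0$. Let $F_t$ be the $p$-component of $z^{l-1}_t$, or zero if $l=0$.
2. For $t=T,\dots,1$, let $\tilde B_t$ be the $p$-component of $\operatorname{Solve}_t(\cdot\,;G^l_{t+1},0)$. Compute and store the polynomial $\mathcal{PI}\tilde B_t-\mathcal IF_t$, and define
$$G^l_t=F_t+\mathcal{PI}\tilde B_t-\mathcal IF_t .$$
3. Define the program $z^l_t(s)=\operatorname{Solve}_t(s;G^0_{t+1},e^l_t(s))$. Here $e^0_t=0$ and, for $l\ge1$,
$$e^l_t(s)=\Psi^h_t(s,z^{l-1}_t(s);G^l_{t+1})-\Psi^h_t(s,z^{l-1}_t(s);G^0_{t+1}).$$

The inner loop in line 3 uses only the polynomial $G^0_{t+1}$. This keeps the number of recursive calls bounded.

**Lemma 1.** *Assume (A1)–(A3), and let $0<\varepsilon\le1/n$. For suitable $k,l_*,h$, Algorithm 1 constructs holomorphic maps with $\|z^{l_*}_t-z^\circ_t\|_+\le\varepsilon$ at cost $T\exp(C\sqrt{\log n\log(1/\varepsilon)})$. Each later evaluation at a real point costs $\exp(C\sqrt{\log n\log(1/\varepsilon)})$. Here $C$ depends only on $N,R,\theta,\zeta,\eta,C_0$.*

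*Proof.* See Appendix A. ∎

### C. Weakly Coupled Games

**Theorem 2.** *For $\delta_0$ small enough and $\delta\le\delta_0$, a deterministic algorithm with first-order queries does the following on $\mathcal G(\rho,\delta)$.*

*(a) For $\gamma=0$ and $0<\varepsilon\le1/n$, it computes the quantities (2) within $\varepsilon$ at cost $T\exp(C\sqrt{\log n\log(1/\varepsilon)})$.*

*(b) For $0<\gamma\le\delta_0/n$, it computes linear-Gaussian feedback policies satisfying (3) at cost $T\exp(C\sqrt{\log n\log(1/\gamma)})$.*

*Proof.* The class grows with $\delta$, so take $\delta=\delta_0$. Use $\beta,\theta$ from Theorem 1. Set $\bar s_1=s_1$, $\bar s_{t+1}=f_t(\bar s_t,0)$, and
$$R=1,\quad\Omega_t=B(\bar s_t,\theta),\quad\bar z_t=0,\quad\zeta=\beta,\quad\eta=\delta,$$
$$M_tz=\big(a,\ (R^ia+\mu^i)_i,\ (p^i)_i\big).$$
Then (A1) holds because $\rho+3\beta<\theta$.

Write $q^i=(0,R^ia)+g^i$. Since $R^{jj}=I$, the expression $\mathcal F_t-M_tz$ is linear in $g$ and $D_ag$, and so is $\Psi_t$. For admissible $G$, it follows that $|\Psi_t|\le C\delta$ on $|z|<2\beta$. Thus $\Psi_t$ is $C\delta$-Lipschitz on $|z|\le\beta$. Together with (8), this proves (A2).

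Let $\Delta=\|G-G^\circ_{t+1}\|$. Replacing $G^\circ_{t+1}$ by $G$ moves the fixed point by at most $C\Delta$. The $p$-component of $\Psi_t$ is
$$g^i_s+\sum_j\big((D_ag^j)E_j\mu^i\big)_s .$$
At $z^\circ_t$, where $|\mu^i|\le C\delta$, the replacement changes it by at most $(\rho+C\delta)\Delta$. Moving the fixed point adds at most $C\delta\Delta$. Hence $\|\mathcal B_t(G)-G^\circ_t\|\le(\rho+C\delta)\Delta$, and a geometric sum gives (A3).

Apply Lemma 1 with accuracy $\varepsilon'=\varepsilon/C$, and simulate the computed policy. The closed loop contracts, so the trajectory error is $O(\varepsilon')$. By Cauchy's estimates, differences of the computed $a$ and $q^i$ with step $\varepsilon'/n$ give the matrices in (2) within $O(\varepsilon')$. This proves (a). Part (b) follows from (a) and Theorem 1, after symmetrizing the Hessians. ∎

*Remark 2.* For $N=1$, the optimal trajectory solves
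$$p_t=\nabla_sv_t+D_sf_t^{\mathsf T}p_{t+1},\qquad a_t=-\nabla_av_t-D_af_t^{\mathsf T}p_{t+1}.$$
Since $|p_t|\le C\delta$, a forward simulation followed by this backward pass is a $C\delta$-contraction on action sequences. One agent therefore needs only $O(T\log(1/\varepsilon))$ queries.

### D. General Nonlinear Games

We now take $\gamma=0$ and drop Definition 2. The costs and coupling need not be small, and the uncontrolled system may be unstable. Consider a local feedback Nash equilibrium, so that the Bellman relation and first-order conditions hold near its trajectory. Assume:

1. *Analyticity.* The dynamics, costs, policies and values are holomorphic on complex unit balls about the trajectory, with first derivatives bounded by $K\ge1$.
2. *Nondegeneracy and stability.* Along the trajectory, $J_t=D_a(\nabla_{a^i}Q^{i\circ}_t)_i$ satisfies $\|J_t^{-1}\|\le K$, and the closed-loop Jacobian has norm at most $\rho<1$.
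3. *Conditioning at radius $r$.* Add to the costs any holomorphic functions of the state whose gradients are at most $e\le1/K'$ on the balls $B(s^\circ_t,r)$. Then the value gradients on these balls change by at most $K'e$. The perturbed stage solutions are those supplied by the implicit function theorem.

**Theorem 3.** *There is $r_0=r_0(N,K,\rho)>0$ with the following property. Suppose conditions 1–3 hold with some $r\le r_0$. Then there are $\eta_0,C>0$, depending only on $N,K,\rho,r,K'$, such that from any guess within $\eta_0$ of the equilibrium states and actions, these can be computed within $\varepsilon\le1/n$ at cost $T\exp(C\sqrt{\log n\log(1/\varepsilon)})$.*

*Proof.* See Appendix B. ∎

## VI. Lower Bounds for the Forward Problem

Fix $N\ge2$, $\rho$, $\delta\le\delta_0$ and the query order $\nu$. Constants in this section may depend on all four.

### A. A Game That Differentiates Its Terminal Cost

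Two agents take turns, and any others are idle. The *mover* $j_t$ is agent 1 at odd times and agent 2 at even times. Set $s_1=0$ and
$$f_t(s,a)=\rho s+a^{j_t},\qquad c^i_t=\tfrac12|a^i|^2+v^i_t(s).$$

Choose integers $m\ge1$ and $\tau\ge0$, and put $T=m+\tau+1$. Choose real unit vectors $e_1,\dots,e_m$. For $t\in\mathcal T=\{m+1,\dots,m+\tau\}$, choose real symmetric matrices $U_t$ of norm at most one. Define
$$\psi_t(s)=\begin{cases}e_t\cdot s,&2\le t\le m,\\ \frac12s\cdot U_ts,&t\in\mathcal T,\\0,&t=1,\ T.\end{cases}$$
Let $W^i_1=0$. Let $W^i_{t+1}=0$ for the mover at time $t$, and $W^i_{t+1}=-\kappa\psi_te^{-s\cdot s}$ for the other agent. Set
$$v^i_t(s)=W^i_t(s)-W^i_{t+1}(\rho s).$$
On $S_1$ we have $|e^{-s\cdot s}|\le e^{2-|s|^2}$. Thus a small $\kappa\in(0,1)$, independent of dimension, gives $|\nabla v^i_t|\le\delta/2$. Backward induction shows that the feedback Nash equilibrium has values $W^i_t$ and zero actions, because each mover has zero continuation value.

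Now add $\lambda\phi(s)$ to the stage-$T$ cost of agent $j_{T-1}$. Assume that $\phi$ is holomorphic on $S_1$ with $\lambda_0|\nabla\phi|\le\delta/2$. Assume also that its Taylor series at zero begins with a homogeneous polynomial $\Phi$ of degree $m$. Let $y(\lambda)=e_1\cdot a^{1\circ}_1(0)$.

For $S\subset\mathcal T$, let $\mathcal L_S$ be the product of the operators $\mathcal L_t=(U_ts)\cdot\nabla$, $t\in S$, with later times applied first.

**Lemma 2.** *There are weights $\omega(S)\in\{0,\kappa^{|S|}\}$, independent of $\phi$, with $\omega(\mathcal T)=\kappa^\tau$, such that*
$$y'(0)=-\omega_0\sum_{S\subset\mathcal T}\omega(S)\,\partial_{e_1}\cdots\partial_{e_m}\mathcal L_S\Phi,\qquad\omega_0=\kappa^{m-1}\rho^{m(m-1)/2+m\tau}.\tag{9}$$
*Moreover, $|y(\lambda)-\lambda y'(0)|\le2(\lambda/\lambda_0)^2$ for $0\le\lambda\le\lambda_0/2$.*

*Proof.* The zero-temperature construction in Theorem 1 also applies to complex costs. Thus $y$ is holomorphic and bounded by one on $|\lambda|<\lambda_0$. Since $y(0)=0$, Cauchy's estimate gives the remainder bound.

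Let $\phi^i_t=\partial_\lambda V^{i\circ}_t$ at $\lambda=0$. If $j$ moves at time $t$, its first-order condition gives $\partial_\lambda a^j=-\nabla\phi^j_{t+1}(\rho s)$. With $i$ the other agent, it follows that
$$\phi^j_t(s)=\phi^j_{t+1}(\rho s),\qquad\phi^i_t(s)=\Big(\phi^i_{t+1}+\kappa\nabla(\psi_te^{-s\cdot s})\cdot\nabla\phi^j_{t+1}\Big)(\rho s).$$

For $t\in\mathcal T$, no term of degree below $m$ appears, and the degree-$m$ terms transform as
$$(\Phi^j,\Phi^i)\mapsto\rho^m(\Phi^j,\ \Phi^i+\kappa\mathcal L_t\Phi^j).$$
Each use of $\mathcal L_t$ passes a term from the mover to the other agent. At time $m+1$, agent $j_m$ therefore holds $\rho^{m\tau}\sum_S\omega(S)\mathcal L_S\Phi$, with $\omega(S)\in\{0,\kappa^{|S|}\}$. The full product occurs because the movers alternate.

Each step $t=m,\dots,2$ lowers the degree by at most one, and only the linear part of $\phi^1_2$ affects $y'(0)$. Hence every one of these steps must lower the degree. Step $t$ does so by passing $\kappa\rho^{t-1}\partial_{e_t}$ of the leading term to agent $j_{t-1}$. Finally, $y'(0)=-\partial_{e_1}\phi^1_2(0)$. ∎

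*Remark 3.* Take a scalar state, $m=3$, $\tau=0$ and $\phi=\sin^3s$. Then $y(\lambda)\ne0$ for a small fixed $\lambda$. The LQ approximation at the zero trajectory does not depend on $\lambda$, and its costs telescope as above. Algorithm 1 of [1] therefore stops at its zero initialization. By (1), the total variation distance between its output and the ECE tends to one as $\gamma\to0$.

### B. The Matching Lower Bound

**Theorem 4.** *There are $c,C>0$ such that the following holds whenever $C\log n\le L\le n$ and $T\ge\sqrt{L\log n}$. A randomized algorithm needs at least $\exp(c\sqrt{L\log n})$ queries of order $\nu$, in the worst case, to perform either task on every game in $\mathcal G(\rho,\delta)$:*

*(a) at $\gamma=0$, compute the first action within $e^{-L}$ with probability greater than $1/100$;*

*(b) at $\gamma=e^{-L}$, sample a first action whose law is within total variation $9/10$ of that of the ECE.*

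*The hard games have linear dynamics, and their costs are state costs plus quadratic action costs.*

*Proof. Step 1: a matrix of large rank.* Let $b=\lfloor\frac12\log_2n\rfloor$ and $k=\lfloor c_1\sqrt{L/\log n}\rfloor$, with $c_1>0$ small. Put $m=2k$, $\tau=kb$ and $\mathsf D=2^\tau$. Identify $\mathcal T$ with $[k]\times[b]$.

The state has coordinates $x_{j,A}$ and $x'_{j,A}$, for $j\in[k]$ and $A\subset[b]$. The joint action has dimension at most $4k2^b+N$. For $c_1$ small and $C$ large, this is at most $n$, and $m+\tau+1\le\sqrt{L\log n}$. Longer horizons are padded with zero state costs.

For $t=(j,l)$, let $U_t$ exchange $x_{j,A}$ with $x_{j,A\triangle\{l\}}$, do the same to $x'$, and vanish on the other blocks. Let $e_1,\dots,e_{2k}$ be the coordinate directions of the $x_{j,\emptyset}$ and $x'_{j,\emptyset}$.

For $\alpha\subset\mathcal T$, write $\alpha_j=\{l:(j,l)\in\alpha\}$ and $\xi_\alpha(x)=\prod_j\sin x_{j,\alpha_j}$. Given a real $\mathsf D\times\mathsf D$ matrix $X$, take
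$$\phi(s)=\xi(x)^{\mathsf T}X\,\xi(x').$$
Its leading term is $\sum X_{\alpha\alpha'}\Phi_{\alpha,\alpha'}$, where $\Phi_{\alpha,\alpha'}=\prod_jx_{j,\alpha_j}x'_{j,\alpha'_j}$. The product rule gives
$$\mathcal L_S\Phi_{\alpha,\alpha'}=\sum_{S'\subset S}\Phi_{\alpha\triangle S',\ \alpha'\triangle(S\setminus S')}.$$
The derivatives in (9) extract the coefficient of $\Phi_{\emptyset,\emptyset}$. Therefore
$$y'(0)=-\omega_0\langle\mathsf W,X\rangle,\qquad\mathsf W_{\alpha\alpha'}=\omega(\alpha\cup\alpha')\,\mathbf 1[\alpha\cap\alpha'=\emptyset].$$

After its column indices are complemented, $\mathsf W$ is triangular with respect to inclusion, and every diagonal entry is $\kappa^\tau$. Its singular values $\sigma_1\ge\sigma_2\ge\cdots$ thus have product $\kappa^{\tau\mathsf D}$. Also $\sigma_1\le\mathsf D$, since the entries lie in $[0,1]$. The product is at most $(\sigma_1\sigma_{\mathsf D/2+1})^{\mathsf D/2}$, so
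$$\sigma_{\mathsf D/2+1}\ge\kappa^{2\tau}/\mathsf D.\tag{10}$$

*Step 2: what queries reveal.* Let $X$ have independent standard Gaussian entries. Each partial derivative of $\phi$ at a point is the inner product of $X$ with a known matrix of rank at most one. A query is determined by at most $n^\nu$ such measurements.

Suppose an algorithm makes at most $\mathsf D/(2n^\nu)$ queries. If it exceeds this number on an input outside the class, stop it. Condition on its random seed and on all the measurements. Their span $\mathcal V$ consists of matrices of rank at most $\mathsf D/2$.

By successive conditioning, the component of $X$ orthogonal to $\mathcal V$ is still standard Gaussian, even though the queries are adaptive. By (10), the Frobenius distance from $\mathsf W$ to $\mathcal V$ is at least $\kappa^{2\tau}/\mathsf D$. Hence $y'(0)$ is conditionally Gaussian, with standard deviation at least
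$$\sigma_*=\omega_0\kappa^{2\tau}/\mathsf D .$$

*Step 3: the scale.* The event $\|X\|_F\le10\mathsf D$ has probability at least $0.99$. On this event $|\nabla\phi|\le20k4^k\mathsf D^2$ on $S_1$, since sine and cosine are bounded by two there. Choose
$$\lambda_0=\frac{\delta}{40k4^k\mathsf D^2},\qquad\lambda=\frac{\sigma_*\lambda_0^2}{1000},\qquad\varepsilon_*=\frac{\lambda\sigma_*}{1000}.$$
On the same event, the game lies in $\mathcal G(\rho,\delta)$, and Lemma 2 gives $|y(\lambda)-\lambda y'(0)|\le2\varepsilon_*$.

An output within $\varepsilon_*$ of $y(\lambda)$ is then within $3\varepsilon_*$ of $\lambda y'(0)$. By Step 2, the latter has probability at most $6/(1000\sqrt{2\pi})<0.003$. On some game in the class, the algorithm therefore succeeds with probability below $1/100$.

The displayed choices give $\varepsilon_*\ge e^{-C'k^2b}\ge e^{-L}$ when $c_1$ is small. For $C$ large, we have $k\ge8(\nu+1)$ and
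$$\frac{\mathsf D}{2n^\nu}\ge n^{k/4-\nu-1}\ge n^{k/8}\ge\exp(c\sqrt{L\log n}).$$
This proves (a).

For (b), take $C$ larger. By (1), the first ECE action is within $\gamma^{1/4}$ of the feedback Nash action with probability at least $0.99$. A sampler as in (b) achieves this with probability at least $0.09$. Now apply (a) with $L/4$. ∎

Suppose $T$ is polynomial in $n$ and $C$ is large enough. Then (3) and Pinsker's inequality show that Theorem 2 solves task (b). In the range of Theorem 4, both tasks therefore have query complexity
$$\exp\Big(\Theta\big(\sqrt{L\log n}\big)\Big).$$

## VII. Conclusion

For stable, weakly coupled analytic games, we determined the query complexity of the low-temperature ECE and of feedback Nash equilibrium, up to a constant factor in the exponent. The higher policy derivatives omitted by LQ solvers can move the equilibrium by much more than its noise. They can nevertheless be accounted for at a cost linear in the horizon.

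*Limitations and Future Work:* The positive-temperature results require weak coupling and small $\gamma$, and Theorem 3 requires a nearby initial guess. We assume exact arithmetic and unconstrained actions, and we have not optimized constants or tested the algorithm numerically. The hard games use action spaces of growing dimension, so the sharp rate for scalar actions remains open. We also leave open whether the cost-learning iteration of [1] converges when given an accurate forward solver.

## Appendix A: Proof of Lemma 1

Constants here depend on the parameters listed in the lemma.

*Step 1: approximation operators.* Translate and scale so that $B_t$ is the unit ball. Let $\Pi$ be Taylor truncation at degree $k$. The projection $\mathcal P$ fixes gradient fields and commutes with $\Pi$. By Cauchy's estimate, $\mathcal PG$ is bounded by $C\|G\|_+$ on the ball of radius $\sqrt\theta$. Summing homogeneous Taylor terms gives
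$$\|\mathcal PG\|\le C\|G\|_+,\qquad\|(1-\Pi)G\|+\|(1-\Pi)\mathcal PG\|\le\sigma\|G\|_+,\tag{11}$$
where $\sigma=C\theta^{k/2}$. We take $k\ge k_0$ with $k_0$ a large constant, so that $\sigma$ is as small as needed. Set $h=\sigma^{l_*+1}$.

Let $\mathcal I$ interpolate at the points $\tilde h\alpha$, where $\alpha$ ranges over multi-indices of degree at most $k$ and $k\tilde h\le\frac12$. At these points, $G-\Pi G$ is bounded by $2(k\tilde h)^{k+1}\|G\|_+$. Newton's forward-difference formula has at most $(n+1)^k$ terms. Each difference has total absolute weight at most $2^k$, and each basis polynomial is bounded by $(2/\tilde h)^k$. Thus
$$\|(\mathcal I-\Pi)G\|_+\le2k\big(4k(n+1)\big)^k\tilde h\,\|G\|_+ .$$
Choose $\tilde h$ so that the factor on the right is at most $h$.

*Step 2: the stage solver.* By (A1) and Cauchy's estimates, $|\Psi^h_t-\Psi_t|\le Ch$ on the ball in (A2). Moreover, $\Psi_t(s,\cdot\,;G)-\Psi_t(s,\cdot\,;G')$ has both size and Lipschitz constant at most $C\|G-G'\|$ there. In particular,
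$$\|\mathcal B_t(G)-\mathcal B_t(G')\|_+\le C\|G-G'\|.\tag{12}$$
If $G$ is admissible and $|e|+Ch\le\zeta/2$, all iterates of $\operatorname{Solve}$ stay in that ball. If a point $z'$ of the ball satisfies $z'=\Psi_t(s,z';G)+e'$, contraction gives
$$|\operatorname{Solve}_t(s;G,e)-z'|\le2|e-e'|+Ch.\tag{13}$$
The programs are finite compositions of holomorphic maps, and so are holomorphic.

Define the errors
$$x_l=\max_t\|G^l_t-G^\circ_t\|,\qquad y_l=\max_t\|z^l_t-z^\circ_t\|_+,$$
and put $y_{-1}=\max(1,\max_t\|z^\circ_t\|_+)\le C$. We prove by induction on $l$ that
$$x_l+y_l\le C(\sigma y_{l-1}+h).\tag{14}$$

*Step 3: the backward sweep.* Put $\hat G_t=\mathcal P\mathcal B_t(G^l_{t+1})$, $\hat G_{T+1}=0$ and $\epsilon=C_1(\sigma y_{l-1}+h)$. We claim that
$$\|G^l_t-\hat G_t\|\le\epsilon,\qquad\|\hat G_t-G^\circ_t\|\le C_2\epsilon,$$
where $C_2$ does not depend on $C_1$.

Suppose this holds at all later times. Those fields are then admissible. By (8), $\mathcal B_\tau(\hat G_{\tau+1})$ is a gradient field. Hence, for $\tau\ge t$,
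$$\hat G_\tau-\mathcal B_\tau(\hat G_{\tau+1})=\mathcal P\big(\mathcal B_\tau(G^l_{\tau+1})-\mathcal B_\tau(\hat G_{\tau+1})\big).$$
By (11) and (12), this has norm at most $C\epsilon$. Now (A3) gives the second claim at time $t$.

For the first claim, Step 1 and (13) give
$$G^l_t-\hat G_t=(1-\Pi)(F_t-G^\circ_t)-(1-\Pi)\mathcal P\big(\mathcal B_t(G^l_{t+1})-G^\circ_t\big)+O(h).$$
Its norm is at most $\sigma(y_{l-1}+C\epsilon)+Ch$. This is at most $\epsilon$ if we choose $C_1$ large and then $k_0$ large. The claim follows, and with it the bound on $x_l$ in (14). In particular, $x_0\le C\sigma$.

*Step 4: defect correction.* Fix $s$, and let
$$H(z)=\Psi_t(s,z;G^\circ_{t+1})-\Psi_t(s,z;G^0_{t+1}).$$
Its size and Lipschitz constant are at most $Cx_0\le C\sigma$, and
$$z^\circ_t=\Psi_t(s,z^\circ_t;G^0_{t+1})+H(z^\circ_t).$$
For $l=0$, (13) gives $y_0\le C\sigma$. For $l\ge1$,
$$|e^l_t-H(z^\circ_t)|\le Cx_l+|H(z^{l-1}_t)-H(z^\circ_t)|+Ch\le C(\sigma y_{l-1}+h).$$
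Thus $|e^l_t|\le C\sigma$, so (13) applies and completes the proof of (14).

Iterating (14), and increasing $k_0$ if necessary, gives
$$y_{l_*}\le C(C\sigma)^{l_*+1}\le C\theta^{k(l_*+1)/4}.$$

*Step 5: cost.* One evaluation of $z^l_t$ calls $z^{l-1}_t$ once and $z^{l-1}_{t+1}$ at most $N^2+1$ times. Its remaining work is $n^{O(k)}\log(1/h)$. It therefore costs at most $(N^2+2)^ln^{O(k)}\log(1/h)$.

Each sweep evaluates $\operatorname{Solve}$ at no more than $T(n+1)^k$ points and manipulates polynomials of degree $k$. The total cost is at most
$$T\,(N^2+2)^{l_*}\,n^{O(k)}\log^2(1/h).$$
With $L=\log(1/\varepsilon)\ge\log n$, choose $k=k_0+\lceil\sqrt{L/\log n}\rceil$ and $l_*=\lceil CL/k\rceil$. Then $y_{l_*}\le\varepsilon$ and $\log(1/h)=O(L)$. Both $l_*$ and $k\log n$ are $O(\sqrt{L\log n})$. ∎

## Appendix B: Proof of Theorem 3

We verify (A1)–(A3). At the equilibrium, $D_z\mathcal F_t$ is block triangular, with diagonal blocks $J_t$, $J_t^{\mathsf T}$ and $I$. Its inverse is bounded in terms of $N$ and $K$. Hence $z^\circ_t$ is holomorphic and bounded on a ball about $s^\circ_t$ whose radius depends only on $N$ and $K$.

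With $\beta=(1-\rho)/8$, set
$$\Omega_t=B(s^\circ_t,r),\qquad R=(1+\beta)r,\qquad\theta=\frac{1+\beta/2}{1+\beta},\qquad\zeta=\frac{\beta r}{K}.$$
Suppose first that $\bar s_t$, $\bar z_t$ and $M_t$ are within $r^2$ of $s^\circ_t$, the tangent map of $z^\circ_t$ at $s^\circ_t$, and the equilibrium value of $D_z\mathcal F_t$, respectively. For small $r$, we then have $\Omega_t\subset B(\bar s_t,\theta R)$ and $|z^\circ_t-\bar z_t|\le Cr^2$ on $B_t$. Here $C$ does not depend on $r$.

On the set in (A1),
$$|f_t(s,a)-s^\circ_{t+1}|\le\rho R+3K\zeta+Cr^2\le(\rho+4\beta)r+Cr^2<r$$
if $r_0$ is small. This proves (A1).

For $G=G^\circ_{t+1}$, we have $\|D_z\Psi_t\|\le Cr$ on the ball in (A2). Thus $\Psi_t$ maps that ball to within $Cr^2$ of its center. Both bounds in (A2) hold with a fixed margin, and they persist for admissible $G$ when $\eta$ is small in terms of $r$.

By (8), the residuals in (A3) are gradients of perturbations of the state costs. Hence (A3) is condition 3.

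It remains to obtain $\bar z_t$ and $M_t$. Take $\bar s_t$ from the given guess. When the level-zero sweep reaches time $t$, it has already produced a polynomial $G^0_{t+1}$ with error at most $C\sigma$. At the guessed state and action, use this polynomial to solve the linear equations in $\mathcal F_t=0$ for $\mu$ and $p$. Approximate $M_t=D_z\mathcal F_t$ and the slope $-M_t^{-1}D_s\mathcal F_t$ by finite differences. This costs $n^{O(k)}$.

By Cauchy's estimates, the errors are below $r^2$ once $\eta_0$ and $\sigma$ are small constants and the difference steps are small enough. The backward induction of Appendix A can therefore proceed, and the same choices are kept at later levels.

Lemma 1 now applies. The closed loop is $(\rho+Cr)$-Lipschitz on $B_t$, so simulating the computed policy from $s_1$ gives the trajectory to the required accuracy. ∎

## References

[1] N. Mehr, M. Wang and M. Schwager, "Maximum-entropy multi-agent dynamic games: Forward and inverse solutions," arXiv:2110.01027, 2021.

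[2] F. Laine, D. Fridovich-Keil, C.-Y. Chiu and C. Tomlin, "The computation of approximate generalized feedback Nash equilibria," *SIAM J. Optim.*, 2023; arXiv:2101.02900.

[3] D. Jacobson and D. Mayne, *Differential Dynamic Programming*. Elsevier, 1970.

[4] T. Başar and G. J. Olsder, *Dynamic Noncooperative Game Theory*, 2nd ed. SIAM, 1999.

[5] D. Fridovich-Keil, E. Ratner, L. Peters, A. Dragan and C. Tomlin, "Efficient iterative linear-quadratic approximations for nonlinear multi-player general-sum differential games," *ICRA*, 2020.

[6] J. Lidard et al., "Blending data-driven priors in dynamic games," *Robotics: Science and Systems*, 2024.

[7] T. Liu, Y. Niu, J. Zeng, S. Li and J. Xu, "A forward-inverse dynamic game framework for enhanced multi-agent trajectory planning," arXiv:2608.01636, 2026.

[8] J. Li, S. Sojoudi, C. Tomlin and D. Fridovich-Keil, "The computation of approximate feedback Stackelberg equilibria in multi-player nonlinear constrained dynamic games," arXiv:2401.15745, 2024.

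[9] P. Klein, P. Krusell and J.-V. Ríos-Rull, "Time-consistent public policy," *Rev. Econ. Stud.*, vol. 75, 2008.

[10] K. Atkinson, "Iterative variants of the Nyström method for the numerical solution of integral equations," *Numer. Math.*, vol. 22, 1973.

[11] H. J. Stetter, "The defect correction principle and discretization methods," *Numer. Math.*, vol. 29, 1978.

[12] D. Ruelle, "Zeta-functions for expanding maps and Anosov flows," *Invent. Math.*, vol. 34, 1976.

[13] G. Parisi, "On complex probabilities," *Phys. Lett. B*, vol. 131, 1983.

[14] N. Nisan and A. Wigderson, "Lower bounds on arithmetic circuits via partial derivatives," *Comput. Complexity*, vol. 6, 1996.

[15] J. Traub, G. Wasilkowski and H. Woźniakowski, *Information-Based Complexity*. Academic Press, 1988.

[16] G. Roberts and R. Tweedie, "Exponential convergence of Langevin distributions and their discrete approximations," *Bernoulli*, vol. 2, 1996.

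[17] L. Gross, "Logarithmic Sobolev inequalities," *Amer. J. Math.*, vol. 97, 1975.
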